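\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Adm}{\mathbb{A}}
\newcommand{\Lst}{\mathbb{L}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Conv}{\operatorname{Conv}}

\title{Exact Conditions for Resilient Multi-Dimensional Dynamic Consensus on Known Digraphs against Agent-Based and Denial-of-Service Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers dynamic consensus in $\R^d$ under simultaneous Byzantine and denial-of-service (DoS) attacks. The benign agents must stay close to one another and to the convex hull of their references, which drift by at most $\sigma$ per step, with a uniform ultimate bound independent of the initial states. Protocols are deterministic, know the digraph, and may use messages of any size. We ask when any $k$ prescribed bounds $\tau$ on the outage length can be served by one protocol whose error under each bound depends on that bound alone. A necessary and sufficient condition is given for every digraph, every dimension and every $k$. When it holds, a ``nested safe kernel'' algorithm attains the optimal error order $\sigma\tau$. For $N$ agents on an undirected graph under $F$-total attacks, the condition is connectivity $2F+1$ together with $N>\max\{3,P_k(d)\}F$. Here $P_1(d)=d+1$, $P_2(d)=\lfloor(d+2)^2/4\rfloor$, and $P_k(d)=2^d$ for $k\ge d$, which includes outages of bounded but unknown length. Under $F$-local attacks, the least robustness that suffices on all digraphs is exactly $(\lfloor P_k(d)/2\rfloor+1)F+1$. Thus either attack alone calls for redundancy at most linear in $d$, while the two together call for exponential redundancy if the outage length is unknown.
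\end{abstract}

\section{Introduction}

Consensus of multi-agent systems (MASs) can be attacked at the agents or at the links. A Byzantine agent sends false and possibly conflicting data, while a denial-of-service (DoS) attack stops transmissions for a while \cite{depersis}. Both are countered by redundancy. A basic design question is whether the redundancy that defeats each attack separately also defeats their combination.

One line of work on agent-based attacks uses local filters. Scalar consensus is achieved by discarding extreme values on sufficiently robust graphs \cite{leblanc,vtl}. In $\R^d$, an agent instead moves toward a ``safe kernel'', an intersection of convex hulls that is nonempty by Helly's theorem \cite{vaidya,yan}. Under $F$-local attacks, $((d+1)F+1)$-robustness is sufficient \cite{yan}.

A second line allows arbitrary protocols on a known graph and seeks exact conditions. Scalar agreement among $N$ agents with $F$ adversaries is possible on an undirected graph exactly when $N>3F$ and the connectivity exceeds $2F$ \cite{dolev,flm}. The condition for digraphs is due to Tseng and Vaidya \cite{tseng}, and it is unchanged for approximate agreement under arbitrary delays \cite{sakavalas}. On complete graphs, vector agreement needs $N>\max\{3,d+1\}F$ in synchronous systems, and approximate vector agreement needs $N>(d+2)F$ in asynchronous ones \cite{mendes}. All these requirements are at most linear in $d$, and delays add little to them.

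Chen, Wen and Li \cite{chen} treat both attacks together for agents whose updates contain a residual term. They hold the last received values during an outage and retain the robustness condition of \cite{yan}. Their residuals are summable, and their validity bound is the accumulated size of the residuals. When the residuals persist, the same model is that of dynamic consensus \cite{zhu}: each residual is the increment of a local reference, and the agents should follow the moving references. A resilient version of that problem has been studied with the help of trusted agents \cite{trusted}. To our knowledge, the redundancy it needs under both attacks has not been determined.

This paper determines it for deterministic protocols on known digraphs. The answer depends on how many scales of DoS a protocol has to serve. A protocol tuned to one outage bound can simply wait, but it then pays for the worst outage even when there is none. Asking for good accuracy both with and without DoS already raises the redundancy from linear to quadratic in $d$. The reason is that the safe kernel can jump when the references move slightly, and under DoS the agents cannot jump together.

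The main contributions are as follows. Throughout, the error bound must be independent of the initial states, and message size and computation are unrestricted.
\begin{itemize}
\item For every digraph, every family of admissible adversarial sets, and every number $k\le\infty$ of outage scales, we give a finite combinatorial condition that is necessary and sufficient for resilient dynamic consensus (Theorem~\ref{th:main}). Under this condition, a nested safe kernel algorithm has error $O(\sigma\tau)$ for drift $\sigma$ and outage bound $\tau$ (Theorem~\ref{th:alg}).
\item We evaluate the condition for the usual attack models (Corollary~\ref{co:und} and Theorem~\ref{th:rob}). With an unknown outage bound and $d\ge2$, a complete graph needs exactly $2^dF+1$ agents under $F$-total attacks. The exact robustness threshold under $F$-local attacks is then $(2^{d-1}+1)F+1$.
\end{itemize}
The number $2^d$ is the finiteness number in the theory of Lipschitz selections \cite{shvartsman,fs}. We use the main theorem of \cite{fs}. The proofs also adapt classical arguments from \cite{flm,tseng,varghese}, as indicated where they occur.

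Section II gives preliminaries and Section III formulates the problem. The algorithm and its analysis are in Section IV. Section V proves necessity and derives the thresholds. Section VI gives examples, and Section VII concludes.

\section{Preliminaries}

\subsection{Graph theory}
Let $\G=\{\V,\mathcal E\}$ be a digraph on $N$ agents, and let $\mathcal N_i^{in}$ be the set of in-neighbors of agent $i$. For $U\subseteq\V$, the digraph $\G-U$ is obtained by deleting $U$. Let $S(U)$ be its set of \emph{roots}, the agents outside $U$ that reach all agents outside $U$ by paths in $\G-U$. If $\G-U$ has exactly one source strongly connected component, then $S(U)$ is that component. Otherwise $S(U)$ is empty. Every in-neighbor of an agent of $S(U)$ lies in $S(U)\cup U$.

\begin{definition}[\cite{leblanc}]
Call a nonempty set of agents \emph{$r$-cohesive} if each of its members has fewer than $r$ in-neighbors outside it. The digraph is \emph{$r$-robust} if any two $r$-cohesive sets intersect.
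\end{definition}

\subsection{Witnesses}
Let $\Adm$ be a family of subsets of $\V$ with $\emptyset\in\Adm$ and $\V\notin\Adm$. Its members are the \emph{admissible} sets of adversaries. The first network condition is
\begin{equation}
S(A\cup A')\cap S(A\cup A'')\ne\emptyset\quad\forall A,A',A''\in\Adm. \tag{C1}
\end{equation}
This is a version for general families of the scalar condition in \cite{tseng,sakavalas}.

\begin{definition}\label{df:wit}
Let $\emptyset\ne\Lst\subseteq\Adm$. Let $(\sim_j)_{j\in\V}$ be the finest system of equivalence relations, with $\sim_j$ defined on $\{A\in\Lst:j\notin A\}$, such that
\begin{enumerate}
\item[(W1)] $j\in S(A\cup A')$ implies $A\sim_jA'$;
\item[(W2)] $A\sim_jA'$ and $i\in\mathcal N_j^{in}\setminus(A\cup A')$ imply $A\sim_iA'$.
\end{enumerate}
Agent $j$ is a \emph{witness} of $\Lst$ if it belongs to no member of $\Lst$ and $\sim_j$ has a single class.
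\end{definition}

Informally, the members of $\Lst$ are competing explanations of what the network has seen, and a witness is an agent whose data are the same under all of them. Enlarging $\Lst$ can only enlarge the relations.

\begin{lemma}\label{le:basic}
Suppose (C1) holds. Then $S(A\cup A')\subseteq S(A)$ for all $A,A'\in\Adm$. A witness of a family $\Lst$ with $|\Lst|\ge2$ lies in $S(A)$ for all $A\in\Lst$.
\end{lemma}
\begin{proof}
By (C1) with $A''=A$, some agent lies in $S(A\cup A')\cap S(A)$. Every agent of $S(A\cup A')$ reaches it while avoiding $A$, and so belongs to $S(A)$. It follows that the equivalence relations ``$A=A'$ or $j\in S(A)\cap S(A')$'' satisfy (W1). They also satisfy (W2), so they contain $\sim_j$.
\end{proof}

\subsection{Thin trees}
A \emph{tree} is rooted and has all its leaves at the same finite depth $h\ge1$. A vertex may have a single child, and it counts as lying below itself. A \emph{subtree} is a nonempty union of root-to-leaf paths.

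\begin{definition}
A tree is \emph{$d$-thin} if along every root-to-leaf path the numbers of children $c_0,\dots,c_{h-1}$ satisfy $\sum_l(c_l-1)\le d$.
\end{definition}

By induction on the depth, the largest number of leaves of a $d$-thin tree of depth at most $k$ is
\begin{equation}
P_k(d)=\max\Big\{\prod_{l=1}^k(m_l+1):m_l\in\mathbb Z_{\ge0},\ \sum_{l=1}^km_l=d\Big\}.
\end{equation}
Thus $P_1(d)=d+1$, $P_2(d)=\lfloor(d+2)^2/4\rfloor$, and $P_k(d)=2^d$ for $d\le k\le\infty$.

When the leaves of a tree are labeled by members of $\Adm$, write $\Lst_v$ for the family of labels below the vertex $v$. The second network condition is:

\smallskip
\noindent\textbf{(C2)} \emph{For every labeled $d$-thin tree of depth at most $k$, some agent is a witness of $\Lst_v$ for all vertices $v$ simultaneously.}
\smallskip

Deleting a level at which no vertex branches does not change the families $\Lst_v$. Hence (C2) is a finite condition even for $k=\infty$.

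\subsection{Lipschitz selections}
Norms are Euclidean, and $\mathbb B_\delta$ is the closed ball of radius $\delta$ about the origin.

\begin{lemma}[{\cite[Theorem 1.2]{fs}}]\label{le:fs}
For every $d$ there is $\gamma_0\ge1$ with the following property. Let a nonempty compact convex set $K_v\subset\R^d$ be assigned to each point $v$ of a pseudometric space, and let $\lambda>0$. If every set of at most $2^d$ points admits a $\lambda$-Lipschitz selection $v\mapsto y_v\in K_v$, then the whole space admits a $\gamma_0\lambda$-Lipschitz selection.
\end{lemma}

On digraphs we need to know the shape of the obstructions as well as their size. Consider a possibly infinite tree of depth $h$, lengths $\ell_1,\dots,\ell_h\ge0$, and nonempty compact convex sets $K_w\subset\R^d$ at its leaves, with bounded union. A \emph{$c$-placement} assigns a point $y_v$ to each vertex so that $y_w\in K_w$ at the leaves and each vertex of depth $l$ is within $c\ell_l$ of its parent. The inductive use of Helly's theorem in the next proof is modeled on \cite{shvartsman}.

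\begin{lemma}\label{le:thin}
Let $\gamma=2^{2^d}\gamma_0$. If every $d$-thin subtree has a $1$-placement, then the tree has a $\gamma$-placement.
\end{lemma}
\begin{proof}
We first show by induction on $n$ that a subtree with $n$ leaves has a $2^n$-placement. This holds if the subtree is $d$-thin. Otherwise it has a root-to-leaf path $v_0,\dots,v_h$ from which at least $d+1$ branches hang. A branch consists of an off-path child of a path vertex and all its descendants. Call these branches and the leaf $v_h$ the \emph{blocks}. There are at least $d+2$ blocks.

Put $c=2^{n-1}$. To the block $v_h$ associate the set $K_{v_h}$. To a branch whose top vertex has depth $l$ associate the set of all $y$ such that the branch has a $2c$-placement with its top vertex within $2c\ell_l$ of $y$. These sets are convex.

The leaves of any $d+1$ blocks span a subtree with fewer than $n$ leaves, which has a $c$-placement $(y_v)$. Put each path vertex missing from that subtree at the position of its parent. Now translate every vertex of depth $l$ by $y_{v_h}-y_{v_l}$. The leaves stay fixed, the whole path moves to the point $y_{v_h}$, and each edge entering depth $l$ is lengthened by at most $c\ell_l$. Therefore $y_{v_h}$ belongs to the sets of these $d+1$ blocks. By Helly's theorem, the sets of all blocks have a common point. Placing the whole path there gives a $2c$-placement, which completes the induction.

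Finally, give the full tree the path pseudometric with edge lengths $\ell_l$. Assign to every non-leaf vertex one closed ball containing all $K_w$. Any $2^d$ vertices lie in a subtree with at most $2^d$ leaves. Projecting a $2^{2^d}$-placement of that subtree onto the ball gives a $2^{2^d}$-Lipschitz selection. Lemma~\ref{le:fs} completes the proof.
\end{proof}

\section{Problem formulation}

As in \cite{chen}, each benign agent obeys
\begin{equation}\label{eq:sys}
x_i(t+1)=x_i(t)+u_i(t)+\varepsilon_i(t),\qquad t=0,1,\dots,
\end{equation}
with $x_i(t)\in\R^d$. Summability of the residuals is replaced by the following assumption.

\begin{assumption}
$\|\varepsilon_i(t)\|\le\sigma$ for a known constant $\sigma>0$.
\end{assumption}

The \emph{reference} of agent $i$ is $r_i(t)=x_i(0)+\sum_{s<t}\varepsilon_i(s)$. The agent knows it, since $r_i(t)=x_i(t)-\sum_{s<t}u_i(s)$.

At step $t$, an agent reads $x_i(t)$, sends messages to its out-neighbors, receives messages, and chooses $u_i(t)$. A \emph{protocol} prescribes the messages and inputs as deterministic functions of the agent's \emph{history}, that is, of its states and received messages so far. The agents know $\G$, $\Adm$, their own indices and the time. Messages may contain real numbers and may have any size.

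\subsection{Agent-based attacks}
An unknown set $\F\in\Adm$ is adversarial, and $\mathcal B=\V\setminus\F$ is benign. Adversaries are Byzantine: they may send arbitrary messages, and different ones to different neighbors. For $1\le F<N$, the two usual models are:
\begin{enumerate}
\item $F$-total: $\Adm$ consists of the sets with at most $F$ members.
\item $F$-local: $\Adm$ consists of the sets $A\ne\V$ with $|A\cap\mathcal N_i^{in}|\le F$ for all $i\notin A$.
\end{enumerate}

\subsection{DoS attacks}
At each step the attacker may block any set of directed links. Messages on those links are lost, and the senders are not notified. An \emph{execution} of a protocol is determined by $\F$, the initial states, the residuals, the adversarial messages and the blocked links.

\begin{definition}
An execution is \emph{$\tau$-regular} if no link is blocked during $\tau$ consecutive steps.
\end{definition}

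Thus $\tau=1$ means that there is no DoS. The duration condition used in \cite{depersis,chen}, when counted in steps, allows at most $\mu_d+n/T_d$ blocked steps among any $n$ consecutive ones, where $T_d>1$. It implies $\tau$-regularity for every $\tau>\mu_dT_d/(T_d-1)$.

\subsection{Resilient dynamic consensus problem}
Let $\Xi(t)=\Conv\{r_i(t):i\in\mathcal B\}$. Consensus and validity are measured together by the error
\begin{equation}
\Delta(t)=\max_{i,j\in\mathcal B}\max\big\{\|x_i(t)-x_j(t)\|,\ \operatorname{dist}(x_i(t),\Xi(t))\big\}.
\end{equation}
A protocol has \emph{ultimate bound $b$ at scale $\tau$} if for every $\rho$ there is $t_0$ with the following property. In every $\tau$-regular execution with benign initial states in $\mathbb B_\rho$, we have $\Delta(t)\le b$ for all $t\ge t_0$.

\begin{definition}\label{df:prob}
Let $k\in\{1,2,\dots,\infty\}$. The network $(\G,\Adm)$ \emph{admits $k$-scale tracking} in $\R^d$ if there is a function $e:\mathbb Z_{\ge1}\to[0,\infty)$ such that, for every $\T\subseteq\mathbb Z_{\ge1}$ with $|\T|\le k$, one protocol has ultimate bound $e(\tau)$ at every scale $\tau\in\T$.
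\end{definition}

\begin{remark}
The case $k=1$ is a design for one known outage bound. The case $k=2$ includes designs whose accuracy without DoS is independent of the longest outage they are built to survive. The case $k=\infty$ asks for one protocol for all outage bounds. No growth condition is placed on $e$.
\end{remark}

\section{A resilient dynamic consensus algorithm}

In this section (C1) and (C2) are assumed.

\subsection{Algorithm design}
On a general digraph the agents cannot learn all benign references. They can, however, agree on a list of explanations of the following kind.

\begin{definition}
A \emph{record} $X$ consists of a nonempty list $\Lst(X)\subseteq\Adm$ and points $X_j^A\in\R^d$ for $A\in\Lst(X)$ and $j\in S(A)$, subject to one requirement. If $\Lst\subseteq\Lst(X)$ has at least two members and $j$ is a witness of $\Lst$, then $X_j^A$ is the same for all $A\in\Lst$.

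A record $Y$ is an \emph{$\eta$-successor} of $X$ if $\Lst(Y)\subseteq\Lst(X)$ and $\|Y_j^A-X_j^A\|\le\eta$ for all $A\in\Lst(Y)$ and $j\in S(A)$.
\end{definition}

The requirement is meaningful by Lemma~\ref{le:basic}. It is preserved when the list is shortened. Lemma~\ref{le:rec} below provides a \emph{record routine} that produces a common record in $W=6N|\Adm|$ rounds without message loss. To run it \emph{at pace $\tau$}, each round is stretched over $\tau$ steps. Senders repeat their messages, and receivers hold the last copy obtained in that round. The routine then works in every $\tau$-regular execution.

Given paces $\tau_1>\dots>\tau_h$, put $\eta_l=\sigma W\tau_l$. The \emph{nested safe kernels} are
\begin{align}
\Psi_h(X)&=\bigcap_{A\in\Lst(X)}\Conv\{X_j^A:j\in S(A)\},\label{eq:k1}\\
\Psi_l(X)&=\bigcap_{Y}\big(\Psi_{l+1}(Y)+\mathbb B_{\gamma\eta_l}\big),\quad l<h,\label{eq:k2}
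\end{align}
where $Y$ ranges over the $\eta_l$-successors of $X$. These sets are compact and convex. A point of $\Psi_l(X)$ needs only a small correction, whatever the fresher data turn out to be.

\medskip
\noindent\textbf{Algorithm 1} (agent $i$, run in parallel for all target times $t\ge1$).
\begin{enumerate}
\item Round each member of $\T$ up to a power of two. Let $\tau_1>\dots>\tau_h$ be the distinct rounded values not exceeding $t/W$.
\item For each $l$, run the record routine at pace $\tau_l$ during steps $t-W\tau_l,\dots,t-1$, with input $r_i(t-W\tau_l)$.
\item If $h=0$ or run $1$ returns no record, set $\tilde x_i=x_i(t-1)$ and go to Step 5. Otherwise call that record $X_1$, and let $y_1$ be the point of $\Psi_1(X_1)$ of least norm.
\item For $l=1,\dots,h-1$, form $X_{l+1}$ from the record of run $l+1$ by keeping only those $A\in\Lst(X_l)$ whose points all differ by at most $\eta_l$ from their values in $X_l$. Stop if there is no record or nothing is kept. Otherwise let $y_{l+1}$ be the projection of $y_l$ onto $\Psi_{l+1}(X_{l+1})$. The auxiliary point $\tilde x_i$ is the last $y_l$ obtained.
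\item Apply $u_i(t-1)=\tilde x_i-x_i(t-1)$.
\end{enumerate}

\begin{remark}
Slow runs are reliable but stale, and fast runs are fresh but may be spoiled by DoS. An agent does not need to know which runs were spoiled, because run $l+1$ can move its auxiliary point by at most $\gamma\eta_l$.
\end{remark}

\subsection{Performance analysis}
Until the end of Lemma~\ref{le:rec}, no messages are lost. In a \emph{flood}, each agent sends a value along all simple paths, each copy being labeled by its path. This takes $N-1$ rounds. A missing copy is replaced by a default value $\bot$.

A set $A\in\Adm$ is \emph{plausible} for agent $i$ if $i\notin A$ and, for each $j\in S(A)$, all copies that $i$ receives from $j$ along paths in $\G-A$ coincide. These common values are the \emph{$A$-readings} of $i$. Agent $i$ \emph{certifies} a value if, for some plausible $A$, all its $A$-readings equal that value. For benign agents the following facts hold.
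\begin{enumerate}
\item[(a)] The set $\F$ is plausible, and the $\F$-readings are true.
\item[(b)] For plausible $A$, the $A$-readings are true on $S(A\cup\F)$.
\item[(c)] All values certified in one flood coincide, and they equal the value of some agent of $S(\F)$.
\end{enumerate}
Fact (a) is immediate. For (b), each agent of $S(A\cup\F)\subseteq S(A)$ has a path to $i$ that avoids both $A$ and $\F$. For (c), suppose that values are certified through $A$ and $A'$. By (b), both equal the value of any agent of $S(\F\cup A)\cap S(\F\cup A')$, which is a nonempty subset of $S(\F)$.

The next lemma adapts the method of \cite{tseng}, in which one phase is devoted to each possible adversarial set.

\begin{lemma}\label{le:ba}
Let each benign agent hold a proposal. With $4|\Adm|$ floods, the benign agents can agree on an output that is either $\bot$ or the proposal of a benign agent. If all benign proposals are equal, the output is that proposal.
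\end{lemma}
\begin{proof}
Agent $i$ starts with $b_i$ equal to its proposal. Let $*$ be a new symbol. For each $\hat A\in\Adm$ in a fixed order, the agents run the following phase.
\begin{enumerate}
\item Flood the values $b_i$. Let $c_i$ be the value that $i$ certifies, or $*$ if there is none.
\item Flood the values $c_i$. If $i$ certifies a value other than $*$, it becomes $b_i$. Otherwise, if $\hat A$ is plausible and some $\hat A$-reading differs from $*$, the first such reading becomes $b_i$. Otherwise $b_i=\bot$.
\end{enumerate}
By (a) and (c), a phase that starts with equal benign values leaves them unchanged. Consider the phase $\hat A=\F$. By (c), all benign $c_i$ lie in $\{z,*\}$ for a single value $z\ne*$. If $c_j=z$ for some $j\in S(\F)$, then every benign agent adopts $z$ through the first or second clause. If not, neither clause applies, and all adopt $\bot$. Hence the phases end in agreement on some value $b$.

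Now repeat all phases, with agent $i$ starting from $1$ if its proposal was $b$ and from $0$ otherwise. Output $b$ if the result is $1$, and $\bot$ otherwise. If no benign agent proposed $b$, the result is $0$. If all benign proposals were equal, then $b$ is that proposal and the result is $1$.
\end{proof}

\begin{lemma}\label{le:rec}
Let each benign agent $j$ have an input in $\R^d$. In $W$ rounds, the benign agents can agree on a record $X$ such that $\F\in\Lst(X)$ and $X_j^\F$ is the input of $j$ for all $j\in S(\F)$.
\end{lemma}
\begin{proof}
Let $M=N|\Adm|$, and let $\omega_j^0$ be the input of $j$. In round $m=1,\dots,M$, agent $j$ sends $\omega_j^{m-1}$. It forms $\omega_j^m$ from $\omega_j^{m-1}$ and the list of messages received in that round. The transcripts $\omega_j^M$ are then flooded. For each $A\in\Adm$ in parallel, the agents apply Lemma~\ref{le:ba}. An agent proposes its tuple of $A$-readings if $A$ is plausible for it, and $\bot$ otherwise. All this takes at most $M+N+4N|\Adm|\le W$ rounds.

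Discard $A$ unless its output is a tuple of well-formed transcripts $(\omega_j^M)_{j\in S(A)}$ with the following property: for every link from $i$ to $j$ within $S(A)$ and every $m$, the message that $j$ lists from $i$ in round $m$ is $\omega_i^{m-1}$. Among the remaining sets, simultaneously discard every pair $A,A'$ whose tuples differ somewhere on $S(A\cup A')$. The survivors form $\Lst(X)$, and $X_j^A$ is the entry $\omega_j^0$ of the tuple of $A$.

By (a), the output for $\F$ is the true tuple, so it passes the first test. Every other remaining tuple is the proposal of a benign agent. By (b), it is true on $S(A\cup\F)$. So $\F$ also passes the second test.

It remains to show that $X$ is a record. Fix $\Lst\subseteq\Lst(X)$. Write $A\equiv_j^mA'$ if $A=A'$, or if $j\in S(A)\cap S(A')$ and the two tuples contain the same $\omega_j^m$. These are equivalence relations, and they become coarser as $m$ decreases. The second test shows that $\equiv^M$ satisfies (W1). By the first test, for $m\ge1$,
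\[
A\equiv_j^mA',\quad i\in\mathcal N_j^{in}\setminus(A\cup A')\ \Longrightarrow\ A\equiv_i^{m-1}A'.
\]
The system $\sim$ is obtained from the equivalence relations generated by (W1) through successive mergers of two classes, each forced by one application of (W2). There are at most $M$ mergers. After $s$ of them, the current system is contained in $\equiv^{M-s}$. Hence $A\sim_jA'$ implies $A\equiv_j^0A'$, as required.
\end{proof}

The following lemma shows that Algorithm 1 is well defined.

\begin{lemma}\label{le:ker}
If $h\le k$, then $\Psi_1(X)\ne\emptyset$ for every record $X$.
\end{lemma}
\begin{proof}
Form a tree whose vertices of depth $l-1$, for $1\le l\le h$, are the sequences $(X_1,\dots,X_l)$ in which $X_1=X$ and each $X_{m+1}$ is an $\eta_m$-successor of $X_m$. The vertex $(X_1,\dots,X_h)$ has one leaf child for each $A\in\Lst(X_h)$. This leaf has label $A$ and carries the set $\Conv\{(X_h)_j^A:j\in S(A)\}$. The union of these sets is bounded. Use the lengths $\ell_l=\eta_l$ for $l<h$ and $\ell_h=0$.

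Consider a $d$-thin subtree. If all its labels equal one set $A$, choose any $j\in S(A)$. Otherwise choose $j$ by (C2), so that $j\in S(A)$ for every label $A$ by Lemma~\ref{le:basic}. Place a vertex $v=(X_1,\dots,X_l)$ at $(X_l)_j^A$, where $A$ is a label below $v$ in the subtree. All such labels belong to $\Lst(X_l)$, and $j$ is a witness of their family, so the choice of $A$ does not matter. Place each leaf at the position of its parent. Both ends of an edge can be evaluated with the same label, so the successor relation makes this a $1$-placement.

By Lemma~\ref{le:thin}, the whole tree has a $\gamma$-placement. By \eqref{eq:k1}, \eqref{eq:k2} and backward induction on $l$, it puts $(X_1,\dots,X_l)$ at a point of $\Psi_l(X_l)$.
\end{proof}

\begin{theorem}\label{th:alg}
Suppose (C1) and (C2) hold, and let $|\T|\le k$. For every $\tau\in\T$, every $\tau$-regular execution of Algorithm 1 satisfies
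\begin{equation}
\Delta(t)\le12\gamma W\sigma\tau\qquad\text{for all }t\ge2W\tau.
\end{equation}
\end{theorem}
\begin{proof}
Step 3 is possible by Lemma~\ref{le:ker}. In Step 4, $X_{m+1}$ is an $\eta_m$-successor of $X_m$. By \eqref{eq:k2}, the projection exists and $\|y_{m+1}-y_m\|\le\gamma\eta_m$, even if the run was spoiled.

Let $\tau_l<2\tau$ be the rounded value of $\tau$. It is among the paces used for $t$. Runs $1,\dots,l$ work as in Lemma~\ref{le:rec}. Step 4 keeps $\F$ in these runs, because benign references move by at most $\eta_m$ between the starts of runs $m$ and $m+1$. All benign agents therefore obtain the same $X_l$ and the same $y_l\in\Psi_l(X_l)$. Since the paces are distinct powers of two,
\[
\|\tilde x_i-y_l\|\le\gamma\sum_{m\ge l}\eta_m\le2\gamma\eta_l.
\]
A record is its own successor, so \eqref{eq:k2} also places $y_l$ within $2\gamma\eta_l$ of $\Psi_h(X_l)\subseteq\Xi(t-W\tau_l)\subseteq\Xi(t)+\mathbb B_{\eta_l}$. Finally, $x_i(t)=\tilde x_i+\varepsilon_i(t-1)$. Hence
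\[
\Delta(t)\le4\gamma\eta_l+\eta_l+2\sigma\le6\gamma\eta_l\le12\gamma W\sigma\tau.\qedhere
\]
\end{proof}

\begin{remark}
For $N\ge2$, linear growth in $\sigma\tau$ is unavoidable. Let $\F=\emptyset$, start all agents at $0$, and block all links during the last $\tau-1$ steps before a late time. Meanwhile let two references move in opposite directions at speed $\sigma$. Each of the two agents must allow that all references moved like its own. Thus every ultimate bound $b$ at scale $\tau$ satisfies $2\sigma(\tau-1)\le3b$.
\end{remark}

\section{Exact network conditions}

\subsection{Necessity}
The first lemma is a form of the covering argument of \cite{flm}. Let $(A_w)$ be a finite indexed family of admissible sets. For each agent $j$, let $\approx_j$ be an equivalence relation on $\{w:j\notin A_w\}$. Call this system \emph{closed} if $w\approx_jw'$ and $i\in\mathcal N_j^{in}\setminus(A_w\cup A_{w'})$ imply $w\approx_iw'$.

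\begin{lemma}\label{le:cover}
Fix a protocol and a closed system. Let DoS-free executions $\Ex_w$ with adversarial sets $A_w$ be given up to some time. Suppose that $j$ has the same history in $\Ex_w$ and $\Ex_{w'}$ whenever $w\approx_jw'$. Prescribe future residuals for each $j$ that are constant on the classes of $\approx_j$. Then the executions can be continued without DoS so that the equalities of histories persist.
\end{lemma}
\begin{proof}
Consider the next step, an agent $j$, a class $C$ of $\approx_j$, and $i\in\mathcal N_j^{in}$. By closedness, $i$ sends the same message to $j$ in all executions of $C$ in which $i$ is benign. Let it send that message also in those where it is adversarial. If it is adversarial throughout $C$, let it send one fixed message. Repeat this at every step.
\end{proof}

\begin{lemma}\label{le:c1}
If some protocol has a finite ultimate bound $b$ at scale $1$, then (C1) holds.
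\end{lemma}
\begin{proof}
Let $A_0,A_1,A_2\in\Adm$. For $a=1,2$, let $U_a\subseteq\V\setminus(A_0\cup A_a)$ be nonempty, with all its in-neighbors in $U_a\cup A_0\cup A_a$. We claim that $U_1\cap U_2\ne\emptyset$.

Otherwise, declaring $0\approx_ja$ exactly when $j\in U_a$ gives a closed system in which no class contains both $1$ and $2$. Give the classes containing $2$ an initial state $z$ with $\|z\|>3b$, and all other classes the initial state $0$. Apply Lemma~\ref{le:cover} with zero residuals. At a late time, the agents of $U_1$ are within $b$ of $0$ because of $\Ex_1$, and those of $U_2$ are within $b$ of $z$ because of $\Ex_2$. They have the same states in $\Ex_0$, where they must be within $b$ of each other. This contradiction proves the claim.

Taking $A_0=\emptyset$ and $U_a=\V\setminus A_a$ shows that no two admissible sets cover $\V$. Taking $A_1=A_2$ then shows that $\G-(A_0\cup A_1)$ has exactly one source component. Taking $U_a=S(A_0\cup A_a)$ gives (C1).
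\end{proof}

DoS enters only through the next lemma, which is the chain argument for the coordinated attack problem \cite{varghese}.

\begin{lemma}\label{le:black}
Fix a protocol, an adversarial set, the initial states, and integers $K\ge n\ge1$. Suppose that $\Delta(K)\le b$ in all $(n+1)$-regular executions with these data. If two DoS-free executions with these data coincide up to time $K-n$, then the two states of any benign agent at time $K$ differ by at most $(4n+2)b+2\sigma n$.
\end{lemma}
\begin{proof}
If there is only one benign agent, it is within $b$ of its reference in both executions, and the bound follows. Otherwise let $i\ne j$ be benign, and call the executions $\Ex$ and $\Ex'$.

For $K-n\le s\le K$, obtain $\Ex^s$ from $\Ex$ by blocking all links at steps $s,\dots,K-1$. For $s<K$, consider the variant of $\Ex^s$ in which the links into $i$ stay open at step $s$. Up to time $K$, agent $i$ has the same history in this variant as in $\Ex^{s+1}$, and agent $j$ has the same history as in $\Ex^s$. Hence $x_i(K)$ differs by at most $2b$ between $\Ex^{s+1}$ and $\Ex^s$, and by at most $2nb$ between $\Ex$ and $\Ex^{K-n}$. The same holds for $\Ex'$.

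To compare the two fully blocked executions, give $i$ the residuals of $\Ex$ and all other agents those of $\Ex'$. Agent $i$ then behaves as in the first and agent $j$ as in the second. This costs another $2b$.
\end{proof}

\begin{lemma}\label{le:c2}
If the network admits $k$-scale tracking in $\R^d$, then (C2) holds.
\end{lemma}
\begin{proof}
Let $e$ be as in Definition~\ref{df:prob}. By Lemma~\ref{le:c1}, (C1) holds. Suppose that (C2) fails for a $d$-thin tree with depth $h\le k$, with $q$ edges, and with leaf labels $A_w$.

\emph{Step 1: scales.} Put $n_h=0$, $\zeta_h=0$ and $\beta_h=3e(1)$. For $l=h-1,\dots,0$, define successively
\begin{align*}
\zeta_l&=1+\max\{\zeta_{l+1},\,dq\beta_{l+1}\},\\
n_l&=n_{l+1}+\lceil\zeta_l/\sigma\rceil,\\
\beta_l&=4e(1)+(4n_l+2)e(n_l+1)+2\sigma n_l.
\end{align*}
Take a protocol for $\T=\{n_1+1,\dots,n_h+1\}$. This set has $h$ members and contains $1$. Choose $K>n_1$ beyond the times $t_0$ of all these scales for $\rho=\zeta_0$.

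\emph{Step 2: geometry.} Give each non-leaf vertex with $c$ children $c-1$ coordinates of $\R^d$, so that the coordinates given along any root-to-leaf path are distinct. This is possible because the tree is $d$-thin. For the first child $u$ of a vertex $v$, let $g_u=0$. For its other children, let the $g_u$ be the distinct unit vectors of the coordinates of $v$.

Define points $p_v$ and affine functions $\lambda_v$, starting from $p=0$ and $\lambda\equiv1$ at the root. For a child $u$ of a vertex $v$ of depth $l$, put $p_u=p_v+\zeta_lg_u$. Put $\lambda_u(y)=\langle g_u,y\rangle/\zeta_l$ if $u$ is not the first child, and define the function of the first child by
\begin{equation}\label{eq:sum}
\sum_{u\text{ child of }v}\lambda_u=\lambda_v.
\end{equation}
Each such $\lambda_u$ is $(d/\zeta_l)$-Lipschitz, since $\zeta_0\ge\dots\ge\zeta_l$. Both $p_u$ and $\lambda_u$ involve only coordinates of proper ancestors of $u$. Induction on the depth gives $\lambda_u(p_u)=1$, and $\lambda_u(p_{u'})=0$ for every sibling $u'$ of $u$. The point $p_{u'}$ vanishes in the coordinates of $u$ and of its descendants. Therefore
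\begin{equation}\label{eq:zero}
\lambda_w(p_{u'})=0\quad\text{if $w$ lies below a sibling of $u'$.}
\end{equation}

\emph{Step 3: references.} For a vertex $v$ and leaves $w,w'$ below it, write $w\approx_j^vw'$ if $A_w\sim_jA_{w'}$ in the system of $\Lst_v$. This system is closed by (W2), and it refines the systems of the ancestors of $v$.

For each agent $j$, choose a vertex $v_j$ such that $j$ is not a witness of $\Lst_{v_j}$. For each leaf $w$ with $j\notin A_w$, choose a leaf $z(j,w)$ below $v_j$ as follows. If $w$ is below $v_j$, take a leaf outside the $\approx_j^{v_j}$-class of $w$, depending only on that class. Such a leaf exists because $j$ is not a witness. Otherwise take any leaf below $v_j$. In both cases $z(j,w)\ne w$.

For a non-leaf vertex $v$ of depth $l$ and a leaf $w$ below it with $j\notin A_w$, let $\delta_j(v,w)=\zeta_lg_u$ if $z(j,w)$ lies below the child $u$ of $v$. Let $\delta_j(v,w)=0$ if $z(j,w)$ is not below $v$. This vector is constant on the classes of $\approx_j^v$. Indeed, if $v$ is below $v_j$, then $z(j,w)$ is constant on these classes. Otherwise all leaves below $v_j$ give the same vector.

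\emph{Step 4: executions.} For each non-leaf vertex $v$, we define DoS-free executions $\Ex(v,w)$ with adversarial sets $A_w$, one for each leaf $w$ below $v$. At the root, use the initial states $\delta_j(v,w)$ and zero residuals. At a vertex $v$ of depth $l\ge1$, follow the executions of its parent up to time $K-n_l$. Then move the reference of $j$ by $\delta_j(v,w)$, in equal increments, until time $K-n_{l+1}$, and use zero residuals afterwards. The increments have norm at most $\sigma$. In both cases the adversaries act as in Lemma~\ref{le:cover} for the system $\approx^v$.

Let $y_v$ be the state at time $K$ of one benign agent in one of the executions $\Ex(v,w)$. An agent of the nonempty set $S(A_w\cup A_{w'})$ has the same history in $\Ex(v,w)$ and $\Ex(v,w')$. So every benign state at time $K$ in these executions is within $2e(1)$ of $y_v$.

Let $v$ have depth $l$. If $u$ is a non-leaf child of $v$, apply Lemma~\ref{le:black} to $\Ex(v,w)$ and $\Ex(u,w)$ for a leaf $w$ below $u$. This gives
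\begin{equation}\label{eq:edge}
\|y_v-y_u\|\le\beta_{l+1}.
\end{equation}
If $w$ is a leaf child of $v$, choose $y_w$ in the hull $\Xi(K)$ of $\Ex(v,w)$ within $3e(1)$ of $y_v$. Then \eqref{eq:edge} holds for this edge too. In $\Ex(v,w)$, the reference of a benign agent $j$ at time $K$ is $p_{u'}$, where $u'$ is the first vertex on the path to $z(j,w)$ that is off the path to $w$. By \eqref{eq:zero}, $\lambda_w$ vanishes on $\Xi(K)$. Hence $\lambda_w(y_w)=0$.

\emph{Step 5: contradiction.} By \eqref{eq:sum}, \eqref{eq:edge} and $d\beta_{l+1}/\zeta_l<1/q$, every non-leaf vertex satisfies
\[
\lambda_v(y_v)=\sum_{u\text{ child of }v}\lambda_u(y_v)<\sum_{u\text{ child of }v}\Big(\lambda_u(y_u)+\frac1q\Big).
\]
Sum over all non-leaf vertices. The root contributes $1$, the leaves contribute $0$, and the other terms $\lambda_u(y_u)$ cancel. This leaves $1<1$.
\end{proof}

Theorem~\ref{th:alg} and Lemmas~\ref{le:c1} and~\ref{le:c2} give the main result.

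\begin{theorem}\label{th:main}
Consider the MAS \eqref{eq:sys} under the model of Section III, on any digraph $\G$ and with any family $\Adm$ such that $\emptyset\in\Adm$ and $\V\notin\Adm$. For $d\ge1$ and $1\le k\le\infty$, the following are equivalent.
\begin{enumerate}
\item The network admits $k$-scale tracking in $\R^d$.
\item It does so with $e(\tau)=12\gamma W\sigma\tau$.
\item Conditions (C1) and (C2) hold.
\end{enumerate}
\end{theorem}

\begin{remark}
Without adversarial agents, $\Adm=\{\emptyset\}$, and the conditions say only that $\G$ has a root, for all $k$ and $d$. Without DoS, the conditions for $k=1$ are exact, because their necessity proof uses only $\T=\{1\}$. The dependence on $k$ is thus caused by the combination of the two attacks.
\end{remark}

\subsection{Thresholds for $F$-total and $F$-local attacks}

\begin{corollary}\label{co:und}
An undirected network admits $k$-scale tracking in $\R^d$ if and only if deleting any two admissible sets leaves it connected and no $\max\{3,P_k(d)\}$ admissible sets, repetitions allowed, cover $\V$. Under $F$-total attacks, this means that $\G$ is $(2F+1)$-connected and
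\[
N>\max\{3,P_k(d)\}\,F.
\]
\end{corollary}
\begin{proof}
Here $S(U)=\V\setminus U$ if $\G-U$ is connected, and $S(U)=\emptyset$ otherwise. So (C1) says that the connectivity condition holds and that no three admissible sets cover $\V$. Given (C1), rule (W1) makes every agent outside the members of $\Lst$ a witness of $\Lst$. Thus (C2) says that no $P_k(d)$ admissible sets cover $\V$.
\end{proof}

\begin{theorem}\label{th:rob}
Let $F\ge1$ and $m=\lfloor P_k(d)/2\rfloor+1$. Under the model of Section III with $F$-local attacks, every $(mF+1)$-robust digraph admits $k$-scale tracking in $\R^d$, and some $mF$-robust digraph does not.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Note that $m\ge2$. In this part, cohesive means $(mF+1)$-cohesive. Complements of admissible sets are cohesive, so no two admissible sets cover $\V$.

Take $A_1,\dots,A_n\in\Adm$ with $2\le n\le2m-1$, and let $U_a$ be any source component of $\G-(A_a\cup A_{a+1})$. Consider the intersection of at most $m-1$ consecutive sets $U_a$. Its members lie outside the at most $m$ admissible sets involved, and their in-neighbors outside the intersection lie in those sets. The intersection is therefore cohesive if it is nonempty. By robustness and induction on the number of sets, it is nonempty. The indices $1,\dots,n-1$ are covered by two such intervals, so robustness gives $\bigcap_aU_a\ne\emptyset$.

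The sequence $A,A',A$ shows that the source components are unique, so $U_a=S(A_a\cup A_{a+1})$. The sequence $A',A,A''$ then gives (C1). For (C2), a tree with one leaf is trivial. For any other $d$-thin tree of depth at most $k$, list its $n\le P_k(d)\le2m-1$ leaf labels from left to right, and take $j\in\bigcap_aU_a$. The leaves below any vertex are consecutive, so (W1) and transitivity make $j$ a witness at every vertex.

\emph{Sharpness.} Let $p=\max\{3,P_k(d)\}$, so that $m=\lfloor p/2\rfloor+1$. Put $r=mF$. In this part, cohesive means $r$-cohesive. We build $\G$ from disjoint cliques of at least $2r$ agents each. A cohesive set that meets a clique omits fewer than $r$ of its agents. It therefore suffices for $r$-robustness that any two cohesive sets meet a common clique.

Suppose $p=2m-1$. Take cliques $Q_1,\dots,Q_p$, and give each agent $F$ in-neighbors in every other clique. A cohesive set misses at most $m-1$ cliques, so it meets more than half of them. Hence $\G$ is $r$-robust. The $p$ cliques are admissible and cover $\V$. This violates (C1) if $p=3$, and (C2) otherwise.

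Suppose $p=2m-2$, so that $p=P_k(d)\ge4$. Call $I\subset\{1,\dots,p\}$ a \emph{half} if $|I|=m-1$. Take cliques $Q_1,\dots,Q_p$, a clique $R_I$ for each half, and a clique $Z_I=Z_{I^c}$ for each pair of complementary halves. Divide $Q_w$ into a basic group and one group for each half $I\ni w$, each group having $2r$ agents. The links between cliques are as follows.
\begin{itemize}
\item An agent in the basic group of $Q_w$ has $F$ in-neighbors in each $Q_a$ with $a\ne w$.
\item An agent in group $I$ of $Q_w$ has $F$ in-neighbors in $R_I$, and $F$ in each $Q_a$ with $a\notin I$.
\item An agent of $R_I$ has all of $Z_I$ as in-neighbors.
\item An agent of $Z_I$ has $F$ in-neighbors in each $Q_a$.
\end{itemize}
A cohesive set that meets $R_I$ meets $Z_I$, and one that meets $Z_I$ meets some $Q_w$. So every cohesive set meets some $Q_w$, and it contains an agent of every group of that clique. Because of the basic group, it meets at least $m-1$ of the cliques $Q_a$. If it meets exactly those indexed by a half $I$, then group $I$ forces it to meet $R_I$, and hence $Z_I$. Two cohesive sets thus meet a common $Q_a$ or a common $Z_I$, and $\G$ is $r$-robust.

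Let $A_w=Q_w\cup\bigcup_{I\ni w}R_I$. By the list of links, each $A_w$ is admissible. Define equivalence relations for $\Lst=\{A_1,\dots,A_p\}$ by giving the agents of $Z_I$ the two classes indexed by $I$ and $I^c$, and every other agent a single class. Rule (W2) holds because $Z_I$ sends only to $Z_I$, $R_I$ and $R_{I^c}$, whose classes are indexed by $I$ or $I^c$. For (W1), let $a\in I$ and $b\notin I$. In $\G-(A_a\cup A_b)$ no link leaves $Z_I$, while a third clique $Q_c$ remains. So no agent of $Z_I$ is a root, and (W1) holds. The relations $\sim_j$ refine the ones just defined. Only agents of the cliques $Z_I$ lie outside all $A_w$, so $\Lst$ has no witness. Labeling a $d$-thin tree of depth at most $k$ with $p$ leaves by $A_1,\dots,A_p$ violates (C2).
\end{proof}

\begin{remark}
For the costs $f_i(x,t)=\|x-r_i(t)\|^2$, the hull $\Xi(t)$ is the set of minimizers of convex combinations of the benign costs. The same conditions are therefore exact for tracking such a minimizer in this time-varying distributed optimization problem.
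\end{remark}

\section{Examples}

\subsection{Four agents in the plane}
Let $\G$ be complete, with $N=4$ and $d=2$, under $1$-total attacks. By Corollary~\ref{co:und}, one scale can be served but two cannot. To see the obstruction, let a protocol have ultimate bound $b>0$ without DoS. Keep the references of agents $1,2$ at $(0,0)$ and those of agents $3,4$ at $(D,0)$. After exchanging the roles of the pairs if necessary, the first coordinate of agent $3$ at a late time $K$ is at most $D/2+b$.

Now let the reference of agent $2$ move to $(0,16b)$ during the last $n=\lceil16b/\sigma\rceil$ steps. Either agent $1$ or agent $2$ could be an adversary that follows the protocol with a false reference. Agent $3$ must therefore be within $b$ of both segments joining $(D,0)$ to $(0,0)$ and to $(0,16b)$. Its first coordinate is then at least $7D/8-b$. By Lemma~\ref{le:black}, some execution with outages of at most $n$ steps has
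\[
\Delta(K)\ge\frac{3D/8-2b-2\sigma n}{4n+2}.
\]
Outages of fixed length thus cause an error proportional to the spread $D$. With a fifth agent, Algorithm 1 has error $O(\sigma\tau)$ for all $\tau$ and $D$.

\subsection{Values of the thresholds}
Table~\ref{tb} lists the thresholds of Theorem~\ref{th:rob}. The $((d+1)F+1)$-robustness assumed in \cite{yan,chen} always guarantees one-scale tracking. It guarantees two-scale tracking exactly when $d\le4$, and tracking under an unknown outage bound exactly when $d\le2$. These statements concern persistent residuals and the moving hull, and not the problem with summable residuals posed in \cite{chen}.

\begin{table}[h]
\centering
\caption{Least robustness that guarantees $k$-scale tracking}
\label{tb}
\begin{tabular}{|c|c|c|c|}
\hline
$d$ & $k=1$ & $k=2$ & $k=\infty$\\ \hline
1 & $2F+1$ & $2F+1$ & $2F+1$\\
2 & $2F+1$ & $3F+1$ & $3F+1$\\
3 & $3F+1$ & $4F+1$ & $5F+1$\\
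4 & $3F+1$ & $5F+1$ & $9F+1$\\
5 & $4F+1$ & $7F+1$ & $17F+1$\\
10 & $6F+1$ & $19F+1$ & $513F+1$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
We have characterized the known digraphs on which deterministic protocols achieve resilient dynamic consensus in $\R^d$ under both Byzantine and DoS attacks, with an error bound independent of the initial states. The required redundancy is governed by $P_k(d)$, which rises from Helly's number $d+1$ for one outage scale to $2^d$ for an unknown outage bound. The impossibility results apply in particular to all deterministic local filtering rules. The matching algorithm establishes feasibility, but its constants and messages are large. Whether the same thresholds can be reached efficiently, or without knowledge of the digraph, is not settled here.

\end{document}
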